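# Every Lag Its Own Graph: Limits of Lag Robustness in Temporal Causal Discovery with History-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal discovery conditions on a finite window of the past, whose correct length is rarely known. Rhino (Gong et al., 2023) identifies instantaneous effects under history-dependent noise when the window is long enough. We study how much of this guarantee survives when it is not.

For every sequence of DAGs $G_0,G_1,\dots$, we construct one stationary process, with Cauchy noise and an observed exogenous driver, whose law given $k$ lags is exactly an identifiable additive noise model with graph $G_k$. We then ask how strong the edges can be if every two-variable sequence up to lag $K$ must be realizable, under fixed bounds on information and regularity. The answer is of order $K^{-1}$ with history-dependent noise, and $K^{-2}$ up to logarithmic factors without it. Finally, with no regularity assumptions, we bound a measure of misfit of the true causal order by six times the information in the omitted lags. This linear dependence is optimal.

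## 1 Introduction

Causal effects that act faster than the sampling interval appear in a time series as instantaneous. Time order cannot orient them, so functional causal models are used instead. TiMINo (Peters et al., 2013) does this with noise that is independent of the past. Rhino (Gong et al., 2023) lets the noise distribution depend on the past, and shows that the graph remains identifiable.

Both guarantees require the chosen lag to cover the memory of the process. Gong et al. examine other lags experimentally: a longer one does little harm, while a shorter one lowers both likelihood and accuracy. This suggests three possible improvements of their theorem: (1) a short lag might lose accuracy but never give an exact, identifiable fit with a wrong graph; (2) the graph might stabilize as the lag grows; (3) history-dependent noise might cost nothing in robustness, as it costs nothing in identifiability.

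We show that all three fail, and we identify a guarantee that does hold. Our contributions are:

- **Every lag profile occurs.** With Cauchy noise and an observed driver, the exactly fitting instantaneous graph can be prescribed separately at every lag (Theorem 1). Consequently, no estimator is consistent once infinite memory is allowed (Corollary 1).
- **History-dependent noise changes the exponent.** In a fixed regularity class on two variables, the largest edge size at which all profiles up to lag $K$ occur is $\Theta(1/K)$. With history-free noise it lies between $c/K^2$ and $C\log^3K/K^2$ (Theorem 2).
- **A robustness inequality of optimal order.** A regression-free measure of misfit of the true order is at most linear in the omitted information (Theorem 3). A direct application of Pinsker's inequality gives only a square root.

## 2 Background

**Histories.** We observe a stationary process $(X_t,U_t)$. Here $X_t\in\mathbb R^D$ contains the variables of interest and $U_t$ contains any further series. Write
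$$H^k=(X_r,U_r)_{t-k\le r<t},\qquad I_k=I(X_t;H^k).$$
The history $H^0$ is empty. The difference $I_l-I_k$ is the gain in optimal expected log-likelihood of $X_t$ from using $l$ lags instead of $k$.

**Additive noise with history dependence.** Given a history $h$, Rhino's transition model over an instantaneous DAG $G$ is
$$X_t^i=f_i\big(X_t^{\mathrm{pa}_G(i)},h\big)+N^i, \tag{1}$$
where the $N^i$ are conditionally independent with densities $b_{i,h}$. We call the noise *history-free* if $b_{i,h}$ does not depend on $h$, as in additive TiMINo.

Gong et al. prove identifiability under the usual causal assumptions, including sufficiency, and three analytic conditions. These are three-fold differentiability, mechanisms that are nonlinear and non-invertible in their instantaneous parents, and log-densities whose second derivatives have isolated zeros.

**Notation.** We write $\hat f(\xi)=\int f(x)e^{i\xi x}dx$ for the Fourier transform, $F_\#P$ for a pushforward, and $\operatorname{osc}$ for supremum minus infimum. The Cauchy density of scale $s$ is $q_s(x)=s/(\pi(s^2+x^2))$, so $\hat q_s(\xi)=e^{-s|\xi|}$.

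## 3 Lag Profiles: Exact Fits at Every Lag

### 3.1 Model formulation

**Definition 1 (Exact fit).** A process has an *exact fit at lag $k$ with graph $G$* if, for almost every $h$, the law of $X_t$ given $H^k=h$ has the form (1). The fit is *identifiable* if, for almost every $h$, every DAG admitting such a representation contains $G$. A sequence $(G_k)$ of graphs of exact fits is a *lag profile*.

An exact fit attains the optimal likelihood at its lag, and its residuals are conditionally independent. The noise of a history-free fit may still depend on $k$.

Our examples use a single family. Let $P(G,\delta,m,s)$ be the law of the solution of
$$X^i=\delta\sum_{j\in\mathrm{pa}_G(i)}\cos X^j+m^i+sZ^i, \tag{2}$$
where the $Z^i$ are independent standard Cauchy variables.

### 3.2 Edge size and misfit

To compare edge sizes, we fix the scale of the noise and the complexity of the mechanisms.

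**Definition 2 (Regular profile).** Let $D=2$. Exact fits at lags $0,\dots,K$ are *$(B,\delta)$-regular* if the following hold.

- **(R1)** $I_K\le B$.
- **(R2)** Every noise density $b$ is absolutely continuous, with $\|b'\|_1\le B$, $b\ge1/B$ on $[-1,1]$, and $\int_{|x|>u}b\le B/u$ for all $u>0$.
- **(R3)** At each lag with an edge, write the mechanism as a function $g$ of the cause's noise. On a set of histories of probability at least $1/2$,
$$A:=\operatorname{osc}_{[-1,1]}g\ge\delta,\qquad \operatorname{osc}_{\mathbb R}g\le BA,\qquad \operatorname{Lip}(g)\le BA.$$

Let $\delta_{\rm dep}(K)$ be the supremum of $\delta\le1$ such that *every* sequence of two-node DAGs $G_0,\dots,G_K$ is the $(B,\delta)$-regular profile of some process. Define $\delta_{\rm free}(K)$ in the same way with history-free noise.

We also need to measure evidence against a causal order. Given $(V,Y)$, let $Y'$ be a conditionally independent copy of $Y$ given $V$, and put
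$$\Gamma(Y\mid V)=\sup_{|\phi|,|\chi|\le1}\big|\operatorname{Cov}\big(\phi(V),\chi(Y-Y')\big)\big|.$$
This vanishes when $Y$ is a function of $V$ plus independent noise. It is a bounded measure of heteroscedasticity that needs neither a regression nor moments. Let $\Gamma_k(i\mid S)$ be the expectation of $\Gamma(X_t^i\mid X_t^S)$, computed conditionally on $H^k$.

## 4 Theoretical Considerations

### 4.1 Every profile occurs

**Theorem 1 (Universality).** For each $D\ge2$ there is $\gamma>0$ with the following property. Let $G_k$ be arbitrary DAGs on $D$ nodes and let $\delta_k>0$, where $k$ ranges over $0,\dots,K$ or over all nonnegative integers.

**(a)** If $\sum_k\sqrt{\delta_k}\le\gamma$, there is a stationary ergodic process for which $X_t$ given $H^k$ has law $P(G_k,\delta_k,m_k,s_k)$. The location $m_k$ depends on $H^k$, and $s_k\in[1,2]$ is nonrandom.

**(b)** If $\sum_k\delta_k\le\gamma$, there is a stationary ergodic process for which this law is $P(G_k,\delta_k',m_k,s_k)$, where $\delta_k'>0$, $m_k$ and $s_k\in[1,3]$ depend on $H^k$. With probability at least $1/2$, it equals $P(G_k,\delta_k,0,3)$ for all $k$ simultaneously.

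In both cases every fit is identifiable and $I_k\le D\log3$. The driver $U_t$ is i.i.d. and independent of $X_t$ and the past. For a finite sequence the process is Markov of order $K$, with true instantaneous graph $G_K$.

*Sketch of proof.* The full proof is in Appendix A.

**Absorb one edge into the history.** Adding or deleting an edge in (2) is a shear of the noise vector. A shear of size $\delta$ turns independent Cauchy variables into a location mixture of independent Cauchy variables whose scale is smaller by $O(\sqrt\delta)$. This gives (a).

**Let the scale depend on the history.** Alternatively, the scale can stay fixed with probability $1-O(\delta)$ and drop by a constant otherwise. This gives (b).

**Embed in time.** The mixing variables for successive graphs are stored at successive lags of the driver. ∎

In general the dependence on the driver is only measurable. For finite sequences in (a), finitely many Gaussian drivers suffice and all dependence can be made smooth (Appendix A.5). Every fit then meets the three analytic conditions of Gong et al. This does not contradict their theorem, since omitted lags violate causal sufficiency.

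**Corollary 1 (Infinite memory).** Suppose an estimator $\hat G_n$ of the instantaneous graph is consistent on all stationary ergodic finite-order Markov processes with an identifiable history-free fit at their order. For every sequence of DAGs $G_j$, there are a stationary ergodic process and sample sizes $n_0<n_1<\cdots$ with
$$\Pr(\hat G_{n_j}=G_j)\ge1-2^{-j}\quad\text{for all }j.$$
Given its entire past, this process has an exact history-free fit with the empty graph. Hence no estimator is consistent over finite and infinite lags together.

### 4.2 The price of history-dependent noise

The difference between the two parts of Theorem 1 reflects a difference between the model classes.

**Theorem 2 (Optimal exponents).** For each $B\ge12$ there are $c,C>0$ such that, for all $K\ge2$,
$$\frac cK\le\delta_{\rm dep}(K)\le\frac CK,\qquad \frac c{K^2}\le\delta_{\rm free}(K)\le\frac{C\log^3K}{K^2}.$$

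The upper bounds cover all regular noise laws and mechanisms, with arbitrary auxiliary series.

*Sketch of proof.* The full proof is in Appendix B. The upper bounds use the periodic profile $\to,\varnothing,\leftarrow,\varnothing,\dots$

**History-dependent noise.** Explaining away an edge of size $\delta$ uses information of order at least $\delta$.

**History-free noise.** An edge that disappears at the next lag prevents the cause's noise from having very fast Fourier decay. This limits the typical location shift revealed by one further lag to about $1/K$. With shifts this small, each disappearing edge halves the Fourier transform of the effect's noise beyond frequency about $1/(K\delta)$. The effect is also a cause elsewhere in the profile, so the first restriction applies to it too. Comparing the two gives $K\lesssim1/(K\delta)$, up to logarithms. ∎

### 4.3 What remains of lag robustness

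**Theorem 3 (Linear robustness).** Suppose a process has an exact fit at lag $l\le\infty$ with graph $G$. Let $S$ be a set of non-descendants of $i$ that contains its parents. Then, for every $k<l$,
$$\Gamma_k(i\mid S)\le6\,I(X_t;H^l\mid H^k).$$
The right side cannot be replaced by any function of the information that is $o(I)$ as $I\to0$.

In particular, suppose $D=2$ and the edge reverses at every lag. Let $\Gamma_k^{\rm opp}$ be the misfit at lag $k$ of the direction opposite to $G_k$. Then $\sum_k\Gamma_k^{\rm opp}\le6\sup_kI_k$. Conversely, for every summable positive sequence $(\delta_k)$, some such process has $\sup_kI_k\le2\log3$ and $\Gamma_k^{\rm opp}\ge c\delta_k$ for all $k$, with some $c>0$.

The proof is in Appendix C.

## 5 Related Work

Three lines of work are closest to ours.

The first is identifiability of functional models (Hoyer et al., 2008; Zhang & Hyvärinen, 2009), on which TiMINo and Rhino build. Janzing et al. (2009) study confounding in this framework. Peters et al. (2013) note that a misspecified model could fit in the wrong direction after fine tuning. Schultheiss & Bühlmann (2024) also discuss independent residuals that have no causal interpretation. The possibility of a single wrong fit is therefore recognized. We determine which sequences of exact fits occur and at what edge size all of them do.

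The second concerns repeated reversals. Pearl (2014) constructs an association whose sign changes with each added covariate. Kelly & Mayo-Wilson (2010) force consistent discovery procedures to change an orientation repeatedly as the sample grows. Theorem 1 is a population statement in which every intermediate law belongs exactly to an identifiable functional class. Corollary 1 combines it with a diagonal argument of a kind familiar from ergodic inference (Ornstein & Weiss, 1990).

The third studies sensitivity to window length (Butler et al., 2026) and uses graph stability across conditioning depths as a diagnostic (Adedayo, 2026). Our examples show that, for exact additive noise fits, a stable stretch of any length can precede a reversal.

Among the tools we borrow are the telescoping of conditional information, as in Raghavendra & Tan (2012), and propagation of smallness for band-limited functions (Havin & Jöricke, 1994).

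## 6 Conclusion

An exact and identifiable fit at one lag does not constrain the instantaneous graph at another. History-dependent noise raises the edge size at which all regular profiles occur from about $K^{-2}$ to $K^{-1}$, and a history-dependent scale is enough to do so. The misfit $\Gamma$ of the true order nevertheless stays linear in the omitted information.

Our examples are finely tuned, and we make no claim about typical processes. They use Cauchy noise, which Rhino's structural model permits but its Gaussian-tailed spline implementation does not represent exactly. We leave open the exponents for light tails, the logarithmic gap in Theorem 2, and the history-free rate for profiles with no empty graphs.

## 7 Reproducibility Statement

All results are theoretical and are proved in Appendices A–C. Beyond standard probability and Fourier analysis, we use the two-constants theorem, stated in Appendix B.1.

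## A Construction of Lag Profiles

We prove Theorem 1 in four steps: decompose one shear, iterate, embed the result in a time series, and verify identifiability.

### A.1 One shear

**Lemma 1.** There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, $0<s\le3$, $\theta\in\mathbb R$ and $|\delta|\le\varepsilon^2/(2C_0)$. Then
$$q_{s+\varepsilon}\big(x-\delta\cos(y+\theta)\big)\,q_{s+\varepsilon}(y)=\big(\mu*(q_s\otimes q_s)\big)(x,y)$$
for a probability density $\mu$, continuous in $\theta$, that satisfies
$$\left|\frac{\mu(u,v)}{q_\varepsilon(u)q_\varepsilon(v)}-1\right|\le\frac{C_0|\delta|}{\varepsilon^2}. \tag{3}$$

*Proof.* We have $q_\varepsilon(u)=\pi^{-1}\operatorname{Im}(u-i\varepsilon)^{-1}$. Differentiating and using $|\sin((r+1)\alpha)|\le(r+1)|\sin\alpha|$ gives
$$|q_\varepsilon^{(r)}(u)|/r!\le(r+1)\varepsilon^{-r}q_\varepsilon(u). \tag{4}$$

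For $n\in\mathbb Z$ define $\kappa_n$ by
$$\hat\kappa_n(\xi)=\exp\big(s|\xi|-(s+\varepsilon)|\xi+n|\big)\le e^{3|n|}e^{-\varepsilon|\xi+n|}.$$
Thus $\|\hat\kappa_n\|_1\le2e^{3|n|}/\varepsilon$. The derivative $\hat\kappa_n'$ is bounded by $7e^{3|n|}$ and is monotone on each interval cut out by $0$ and $-n$. Its total variation is therefore at most $70e^{3|n|}$. Fourier inversion, directly and after two integrations by parts, yields
$$|\kappa_n(v)|\le Ce^{3|n|}\min(\varepsilon^{-1},v^{-2})\le C'e^{3|n|}\varepsilon^{-1}q_\varepsilon(v). \tag{5}$$
Comparing transforms shows that $(\kappa_n*q_s)(y)=e^{iny}q_{s+\varepsilon}(y)$. Also $\kappa_0=q_\varepsilon$ and $\kappa_{-n}=\overline{\kappa_n}$.

Expand $\cos^r(y+\theta)$ in the functions $e^{iny}$, $|n|\le r$. The absolute values of the coefficients sum to one. Let $\lambda_r$ be the same combination of the $\kappa_n$, which is real, and set
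$$\mu(u,v)=\sum_{r\ge0}\frac{(-\delta)^r}{r!}q_\varepsilon^{(r)}(u)\lambda_r(v). \tag{6}$$
The term $r=0$ is $q_\varepsilon(u)q_\varepsilon(v)$. By (4) and (5), the other terms have total relative size at most
$$C'\varepsilon^{-1}\sum_{r\ge1}(r+1)(e^3|\delta|/\varepsilon)^r.$$
For large enough $C_0$ this proves (3), positivity of $\mu$, and absolute convergence in $L^1$.

Convolving (6) with $q_s$ in $v$ gives the Taylor series of $q_\varepsilon(u-\delta\cos(y+\theta))\,q_{s+\varepsilon}(y)$. Convolving in $u$ then gives the stated identity, and integrating it shows $\int\mu=1$. ∎

### A.2 From shears to profiles

Let $Q_{m,s}$ be the law of $D$ independent Cauchy variables with locations $m$ and scale $s$. A *shear* $S$ of size $|\delta|$ adds $\delta\cos x_j$ to a coordinate $x_i$, $i\ne j$. Lemma 1 gives two decompositions.

**Shrink.** Take $\varepsilon=\sqrt{2C_0|\delta|}$ and $\theta=m^j$. Use $q_s=q_\varepsilon*q_{s-\varepsilon}$ in the remaining coordinates. For a random vector $M$,
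$$S_\#Q_{m,s}=\mathbb E\,Q_{m+M,\,s-\varepsilon}.$$

**Hold.** Take $s=2$ and $\varepsilon=1$ in Lemma 1. By (3), the mixing density dominates $(1-C_0|\delta|)q_1^{\otimes D}$. Hence, for a random vector $M'$,
$$S_\#Q_{0,3}=(1-C_0|\delta|)\,Q_{0,3}+C_0|\delta|\,\mathbb E\,Q_{M',2}.$$

Solving (2) in topological order gives $P(G,\delta,m,s)=(F_{G,\delta})_\#Q_{m,s}$, where $F_{G,\delta}$ is a composition of one shear per edge. So is its inverse. Write $F_k$ for the map used at lag $k$. Then
$$(F_k)_\#Q_{m,s}=(F_{k+1})_\#\big(F_{k+1}^{-1}F_k\big)_\#Q_{m,s}.$$
Apply the shears of $F_{k+1}^{-1}F_k$ one at a time. After each, use one of the two decompositions and draw a component from it. All draws in this passage can be made measurably from the current state and one new uniform variable $W^{k+1}$. We obtain laws $P_k=P_k(W^1,\dots,W^k)$ of the form (2), with graph $G_k$, such that
$$\mathbb E[P_{k+1}\mid W^1,\dots,W^k]=P_k. \tag{7}$$
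Each graph contributes at most $D^2$ shears in total.

For (a), start at $Q_{0,2}$ and always shrink. The scales are nonrandom, and their total decrease is at most $D^2\sqrt{2C_0}\sum_k\sqrt{\delta_k}$. This is at most $1$ for small $\gamma$.

For (b), start at $Q_{0,3}$ and hold until the second component is first drawn. The probability that this ever happens is at most
$$C_0D^2\sum_k\delta_k\le\tfrac12. \tag{8}$$
If it happens between lags $k$ and $k+1$, shrink from then on. Keep size $\delta_{k+1}$ at lag $k+1$, and use size $\gamma4^{-r}$ at lag $k+1+r$ for $r\ge1$. The scale then decreases from $2$ by at most $3D^2\sqrt{2C_0\gamma}$, which is at most $1$ for small $\gamma$.

For a finite sequence, put $P_k=P_K$ when $k>K$.

### A.3 Embedding in a time series

By (7) and Kolmogorov's extension theorem, there is a pair $(X,W)$ such that $W=(W^1,W^2,\dots)$ is i.i.d. uniform and $X$ given $W^1,\dots,W^k$ has law $P_k$. Take independent copies $(X_t,W_t)$, $t\in\mathbb Z$, and define
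$$U_t=(W_{t+1}^1,W_{t+2}^2,\dots).$$
A Borel isomorphism codes $U_t$ as one real number if desired. The process $(X_t,U_t)$ is a factor of an i.i.d. sequence, so it is stationary and ergodic. The coordinates of $U_t$ are independent of $(X_r)_{r\le t}$ and $(U_r)_{r<t}$.

The history $H^k$ consists of $W_t^1,\dots,W_t^k$ and of functions of the pairs with index different from $t$. Therefore $X_t$ given $H^k$ has law $P_k(W_t^1,\dots,W_t^k)$. For a finite sequence, the same argument with the entire past gives the Markov property.

Shears preserve volume, and $q_s$ has entropy $\log(4\pi s)$. Hence
$$I_k=D\,\mathbb E\log(s_0/s_k)\le D\log3. \tag{9}$$

### A.4 Identifiability

Suppose $P(G,\delta,m,s)$, with $\delta>0$, is also an additive noise model over $G'$. Let $j$ be a sink of $G'$. For almost all $x_{-j}$, the conditional densities of $X^j$ are translates of one another. By (2), each is proportional to a shifted Cauchy density times the periodic function
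$$w(x_j)=\prod_{i:\,j\in\mathrm{pa}_G(i)}q_s(r_i-\delta\cos x_j),$$
where $r_i$ depends continuously on $x_{-j}$ and $r_i-x_i$ is bounded.

Multiply the conditional density by $x_j^2$ and take the ratio of its upper and lower limits as $x_j\to\infty$. This ratio is invariant under translation and equals $\max w/\min w$. By continuity it is constant in $x_{-j}$.

Suppose $j$ has children in $G$, and send their values to $+\infty$. Once every $r_i>\delta$, the ratio exceeds one, yet it tends to one. This is a contradiction, so $j$ is a sink of $G$.

The two mechanisms for $j$ now agree up to a constant almost everywhere, so $\mathrm{pa}_G(j)\subseteq\mathrm{pa}_{G'}(j)$. Integrating out $x_j$ and inducting gives $G\subseteq G'$. This completes the proof of Theorem 1. ∎

### A.5 A smooth version, and infinite memory

**Smooth dependence in (a).** Differentiating (6) in $\theta$ or $u$ introduces only polynomial factors in $r$, so these derivatives are dominated by multiples of $q_\varepsilon\otimes q_\varepsilon$. Derivatives that also involve $v$ converge uniformly, by the exponential bound on $\hat\kappa_n$. Since $\mu>0$, its marginal and conditional quantile functions are jointly smooth in $\theta$ and their other arguments. Each shrink step can thus be drawn as a smooth function of the state and $D$ standard Gaussian variables. For a finite sequence, storing these as in A.3 requires at most $KD^3$ driver series.

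**Proof of Corollary 1.** Take the laws $P_j$ from (a), with $\delta_j=\gamma^24^{-j-1}$. Change the embedding to $U_t^j=W^j_{t+k_j}$, for lags $k_1<k_2<\cdots$ chosen recursively.

Suppose $k_1,\dots,k_j$ are fixed. Stopping the sequence at $P_j$ gives a finite-order process with true graph $G_j$. Choose $n_j>n_{j-1}$ so that the estimator succeeds on it with probability at least $1-2^{-j}$. Then choose $k_{j+1}>\max(k_j,n_j)$.

For $1\le t\le n_j$, the variables $W_t^i$ with $i>j$ are stored before time $1$ and are unobserved. By (7), the first $n_j$ observations have the same law under the stopped process and the full process. This proves the probability bound.

Given the entire past, the law of $X_t$ is the almost sure weak limit of $P_j$, by martingale convergence. The maps $F_j$ tend uniformly to the identity, and the scales tend to a nonrandom $s_\infty\ge1$. The locations must therefore converge, and the limit is $Q_{m_\infty,s_\infty}$. ∎

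## B Optimal Exponents

For the lower bounds in Theorem 2, apply Theorem 1(b) with $\delta_k=\gamma/(K+1)$ and Theorem 1(a) with $\delta_k=\gamma^2/(K+1)^2$. Cauchy densities with scale in $[1,3]$ satisfy (R2) with $B=12$. The cosine oscillates by at least $1/4$ on every interval of length two, so (R3) holds with size $\delta_k/4$. Equation (9) gives (R1).

For the upper bounds, call the two variables $X$ and $Y$ and fix the profile
$$G_{4j}=(X\to Y),\qquad G_{4j+2}=(Y\to X),\qquad G_k=\varnothing\ \text{ for odd }k.$$
Suppose it is $(B,\delta)$-regular with $\delta\le1$. All constants below depend only on $B$. The tail bound in (R2) gives $|1-\hat b(\xi)|\le8B|\xi|+1/4$. Every noise density therefore satisfies
$$|\hat b(\xi)|\ge\tfrac12\quad\text{for }|\xi|\le\xi_0:=1/(32B). \tag{10}$$
It also satisfies $\|b\|_\infty\le B$.

### B.1 Two lemmas

Let $\alpha,\beta$ satisfy (R2) and let $g$ satisfy the bounds in (R3). Choose $y_0,y_1\in[-1,1]$ with $|g(y_1)-g(y_0)|=A$.

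**Lemma 2.** For all real $\xi$,
$$\inf_{z\in\mathbb C}\int\beta\,|e^{i\xi g}-z|\ge c\min(1,|\xi|\delta).$$

*Proof.* Let $T,T'$ be independent and uniform between $g(y_0)$ and $g(y_1)$. Since $\beta\ge1/B$ on $[-1,1]$ and $|g'|\le BA$, a change of variables bounds the integral below by
$$B^{-2}\,\mathbb E|e^{i\xi T}-z|\ge\tfrac12B^{-2}\,\mathbb E|e^{i\xi T}-e^{i\xi T'}|\ge c\min(1,|\xi|A).\qquad∎$$

**Lemma 3.** Let $N\sim\beta$ and $N'\sim\alpha$ be independent. Suppose $(N,g(N)+N')$ has the law of $(L+N_1,E)$, where $N_1$ has density $b$ and is independent of $(L,E)$. There are constants $c_1,C,J_0>0$ such that, for every integer $J\ge J_0$, some $\xi\in[c_1J,J]$ satisfies
$$|\hat b(\xi)|\ge\exp\big(-CJ\log(J/\delta)\big).$$

We use the following case of the two-constants theorem (Ransford, 1995, §4.3). There is $\rho=\rho(B)\in(0,1)$ with this property. If an entire function is bounded by $M\ge1$ on $|z-y_0|\le3$, and by $m\le1$ on the real segment $|y-y_0|\le1/(4B)$, then it is bounded by $m^\rho M$ on $|z-y_0|\le2$.

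*Proof.* Taking joint characteristic functions and using (10) gives
$$\big|\widehat{\beta e^{i\zeta g}}(\xi)\big|\le2|\hat b(\xi)|\qquad(|\zeta|\le\xi_0). \tag{11}$$
Put $\eta=\min\big(\xi_0/(2J),1/(BA)\big)$, and define
$$w(y)=\frac{\sin\big(\eta(g(y)-g(y_1))\big)}{\eta BA},\qquad F=\beta\,(1-w^2)^J.$$
The argument of the sine lies in $[-1,1]$, so
$$\frac{|g(y)-g(y_1)|}{2BA}\le|w(y)|\le\min(1,|y-y_1|). \tag{12}$$
In particular $0\le F\le\beta$. The factor $(1-w^2)^J$ is a linear combination of functions $e^{i\zeta g}$ with $|\zeta|\le2J\eta\le\xi_0$. Its coefficients have absolute sum at most $(1+(\eta BA)^{-2})^J\le(CJ/\delta)^{2J}$. By (11),
$$|\hat F(\xi)|\le2(CJ/\delta)^{2J}|\hat b(\xi)|.$$
Set $c_1=\rho/(240B^2)$. It suffices to rule out, for large $J$, that $|\hat F|\le e^{-J}$ throughout $c_1J\le|\xi|\le J$. Suppose this bound holds.

Let $F_1$ be the convolution of $F$ with the centered Gaussian density of variance $1/J$. Define
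$$R(z)=\frac1{2\pi}\int_{|\xi|\le c_1J}\hat F(\xi)\,e^{-\xi^2/(2J)}e^{-i\xi z}\,d\xi.$$
On the real line, $|F_1-R|\le Je^{-J}+e^{-J/2}$. On $|z-y_0|\le3$, we have $|R|\le Je^{3c_1J}$.

By (12), $F\ge3/(4B)$ on an interval of length $1/(2\sqrt J)$ with endpoint $y_1$. Hence $F_1(y_1)\ge1/(8B)$.

For $|y-y_0|\le1/(2B)$ we have $|g(y)-g(y_1)|\ge A/2$, so (12) gives $F(y)\le Be^{-J/(16B^2)}$. The Gaussian tail bound then gives $F_1\le3Be^{-J/(32B^2)}$ on $|y-y_0|\le1/(4B)$. For large $J$, it follows that $|R|\le e^{-J/(40B^2)}$ on that segment.

The two-constants theorem now yields $|R(y_1)|\le Je^{-\rho J/(80B^2)}$. For large $J$ this contradicts $F_1(y_1)\ge1/(8B)$. ∎

### B.2 History-dependent noise

Let $k<K$ be even, and condition on a history $h$ satisfying (R3). By symmetry, suppose the edge is $Y\to X$. The variables are independent given $H^{k+1}$. For complex functions $\phi(X)$ and $\psi(Y)$ bounded by one,
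$$\mathbb E\phi\psi-\mathbb E\phi\,\mathbb E\psi=\mathbb E\Big[\big(\mathbb E[\phi\mid H^{k+1}]-\mathbb E\phi\big)\big(\mathbb E[\psi\mid H^{k+1}]-\mathbb E\psi\big)\Big].$$
By Pinsker's inequality, the modulus is at most $2I(X_t;H^{k+1}\mid H^k=h)$, where $X_t$ denotes the pair.

Take $\phi=e^{i\xi_0X}$ and optimize over $\psi$. By (10) and Lemma 2, the modulus is then at least $c\delta$. Averaging over histories gives $I_{k+1}-I_k\ge c\delta$. Summing over even $k<K$ and using (R1) gives $\delta\le C/K$.

### B.3 History-free noise

We may assume that $K$ is large and $\delta\ge K^{-2}$. Let $a_k$ and $b_k$ be the noise densities of $X$ and $Y$ at lag $k$.

Suppose $X$ has no instantaneous parent at lag $k$, and let $l>k$. Its conditional characteristic function at lag $k$ has modulus $|\hat a_k|$. It is an average of conditional characteristic functions at lag $l$, each bounded by $|\hat a_l|$. Thus
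$$|\hat a_k|\le|\hat a_l|, \tag{13}$$
and the analogous statement holds for $Y$.

Apply Lemma 3 at a history satisfying (R3), first at lag $0$ and then at lag $2$. In each case the next graph is empty and its noise is history-free. The conclusion of the lemma therefore holds for both $a_1$ and $b_3$.

Put $n=\lfloor(K-3)/4\rfloor$. For $1\le j\le n$, let $k=4j+2$ and fix a lag-$k$ history at which (R3) and the tower property hold. After translating $Y$, there are random locations $(M_j,L_j)$ such that
$$b_k(y)\,a_k(x-g_j(y))=\mathbb E\big[a_{k+1}(x-M_j)\,b_{k+1}(y-L_j)\big]. \tag{14}$$
Let $L_j'$ be an independent copy of $L_j$, and set $\tau_j=\mathbb E\min(1,|L_j-L_j'|)$.

**Step 1: most shifts are small.** Integrating (14) over $x$ gives $\hat b_k(\xi)=\hat b_{k+1}(\xi)\,\mathbb Ee^{i\xi L_j}$. Let $\Lambda$ be the sum over $j$ of the laws of $L_j-L_j'$. Chaining with (13),
$$|\hat b_3(\xi)|^2\le\prod_j|\mathbb Ee^{i\xi L_j}|^2\le\exp\Big(-\int(1-\cos\xi u)\,\Lambda(du)\Big). \tag{15}$$
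By (10), the integral is at most $\log4$ for $0\le\xi\le\xi_0$. Averaging over these $\xi$ gives $\Lambda(|u|>1/J_0)\le C$.

For each $J=2^iJ_0\le K$, insert into (15) the frequency supplied by Lemma 3. When $1/(2J)<|u|\le1/J$, we have $c_1/2\le|\xi u|\le1$, so $1-\cos\xi u\ge c$. Therefore
$$\Lambda\big(1/(2J)<|u|\le1/J\big)\le CJ\log K.$$
Each of these $O(\log K)$ ranges contributes at most $C\log K$ to $\int\min(1,|u|)\,d\Lambda$. The range $|u|\le1/K$ contributes at most $n/K$. Hence $\sum_j\tau_j\le C\log^2K$, and at least $n/2$ indices satisfy
$$\tau_j\le\tau:=C\log^2K/K.$$

**Step 2: small shifts force Fourier decay.** Transform (14) in $x$, and use $b_k=\mathbb E\,b_{k+1}(\cdot-L_j')$. This gives
$$\hat a_k(\xi)\,b_ke^{i\xi g_j}=\hat a_{k+1}(\xi)\big(b_k\,\mathbb Ee^{i\xi M_j}+r\big),$$
where
$$r=\mathbb E\big[e^{i\xi M_j}\big(b_{k+1}(\cdot-L_j)-b_{k+1}(\cdot-L_j')\big)\big].$$
By (R2), $\|r\|_1\le B\tau_j$. Lemma 2 then yields
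$$|\hat a_{4j+2}(\xi)|\min(1,|\xi|\delta)\le C_2\tau_j\,|\hat a_{4j+3}(\xi)|.$$
For large $K$ we have $2C_2\tau\le1$. So if $\tau_j\le\tau$ and $|\xi|\ge2C_2\tau/\delta$, then
$$|\hat a_{4j+1}(\xi)|\le|\hat a_{4j+2}(\xi)|\le\tfrac12|\hat a_{4j+3}(\xi)|.$$
By (13), the moduli $|\hat a_k|$ are nondecreasing along odd $k$. It follows that
$$|\hat a_1(\xi)|\le2^{-n/2}\quad\text{whenever }|\xi|\ge2C_2\tau/\delta. \tag{16}$$

**Step 3: compare the bounds.** Apply Lemma 3 to $a_1$ with $J=J_0+\lceil2C_2\tau/(c_1\delta)\rceil$. Since $\delta\ge K^{-2}$, we have $\log(J/\delta)\le C\log K$. Comparison with (16) gives
$$K\le C\log K\left(1+\frac{\log^2K}{K\delta}\right).$$
For large $K$ this forces $\delta\le C\log^3K/K^2$, which completes the proof of Theorem 2. ∎

## C Linear Robustness

### C.1 The inequality

Condition on $H^k=h$. Write $V=X_t^S$ and $Y=X_t^i$, and let $O$ denote the omitted lags. Put $J_1=I(V;O)$ and $J_2=I(Y;O\mid V)$. Their sum is at most $I(X_t;O)$.

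Let $p_V$ and $p_{V,O}$ be the conditional laws of $Y$, and let $e=p_{V,O}-p_V$. Then $\mathbb E[e\mid V]=0$, and Pinsker's inequality gives $\mathbb E\|e\|_1^2\le2J_2$.

Fix $\phi$ and $\chi$ bounded by one. Define
$$\langle p,p'\rangle=\iint\chi(y-y')\,p(dy)\,p'(dy'),\qquad T=\langle p_{V,O},p_{V,O}\rangle,\qquad T_0=\langle p_V,p_V\rangle.$$
We must bound $\operatorname{Cov}(\phi(V),T_0)$. For fixed $O$, the laws $p_{V,O}$ are translates of one another. Hence $T$ is a function of $O$ alone.

The terms linear in $e$ have conditional mean zero, so $\mathbb E[T-T_0\mid V]=\mathbb E[\langle e,e\rangle\mid V]$. Therefore
$$|\operatorname{Cov}(\phi(V),T-T_0)|\le2\,\mathbb E\|e\|_1^2\le4J_2.$$

Also $|T-T_0|\le2\|e\|_1$. For any $\psi(V)$ bounded by one, Pinsker's inequality bounds the standard deviation of $\mathbb E[\psi\mid O]$ by $\sqrt{2J_1}$. Since $T=\mathbb E[T_0\mid O]+\mathbb E[T-T_0\mid O]$, the standard deviation of $T$ is at most $\sqrt{2J_1}+\sqrt{8J_2}$. Consequently,
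$$|\operatorname{Cov}(\phi(V),T)|=|\operatorname{Cov}(\mathbb E[\phi\mid O],T)|\le2J_1+4\sqrt{J_1J_2}.$$
The two bounds sum to at most $6(J_1+J_2)$. Taking the supremum over $\phi,\chi$ and averaging over $h$ proves the inequality.

For an alternating profile, apply it with $l=k+1$ and sum over $k$ by the chain rule.

### C.2 Optimality

Let $Y=\delta\cos X+N$, where $X$ and $N$ are independent with density $q_3$. Put $\psi(y)=2y/(9+y^2)$. Uniformly in $x$ and $y$, the joint density is
$$q_3(x)q_3(y)\big(1+\delta\psi(y)\cos x+O(\delta^2)\big).$$
Thus $\mathbb E[e^{iX}\mid Y]=e^{-3}+\delta\psi(Y)\operatorname{Var}(\cos X)+O(\delta^2)$. For a conditionally independent copy $X'$,
$$\mathbb E[\cos(X-X')\mid Y]=e^{-6}+2e^{-3}\delta\,\psi(Y)\operatorname{Var}(\cos X)+O(\delta^2).$$
Taking the covariance with $\operatorname{sign}Y$ gives $\Gamma(X\mid Y)\ge c\delta$ for all small $\delta>0$.

Given a summable sequence, multiply it by a small constant and apply Theorem 1(b) to the alternating profile. With probability at least $1/2$, each conditional law is the one just computed, up to exchanging coordinates. Hence $\Gamma_k^{\rm opp}\ge c\delta_k$ for all $k$.

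Finally, take $K=1$, opposite graphs $G_0$ and $G_1$, and $\delta_0=\delta_1=\delta$. By (8) and (9), $I_1\le C\delta$. The true order has misfit at least $c\delta$ at lag $0$. Letting $\delta\to0$ shows that the linear dependence on information cannot be improved. ∎
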